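# Degree-Independent Coded Computing over Cloud Networks for Long Batches of Finite-Field Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cloud workers change speed unpredictably, and the functions they must evaluate are often unknown when the data is stored. Coded computing handles both difficulties, at a price that grows with the degree of the function. For $k$ data chunks and degree $D$, the Lagrange code needs $(k-1)D+1$ results before the deadline.

We show that this growth is not an information-theoretic necessity. We consider finite-field data, requests that act on each record of a batch, and workers that may return any function of their storage. For sufficiently long batches, we construct a nonlinear code with the same storage and result sizes as the Lagrange code, in which any $\lceil 1.81k\rceil$ results suffice for *every* function. With $\sigma\ge1$ chunks of storage per result, $\lceil(1+e^{1-\sigma})k\rceil$ results suffice.

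A converse for arbitrary encoders, workers, decoders and batch lengths matches this exponent. For long records and sufficiently many chunks and workers, quadratic requests already need $(1+e^{-\sigma}/(400\sigma^2))k$ results.

In large networks of identical two-state Markov workers, the resulting *Parity Estimate-and-Allocate (PEA)* strategy reliably serves datasets up to half the counting bound, for all functions. Its Lagrange-based predecessor reaches a fraction $1/D$ of that bound. The batch length is exponential in the number of possible requests, and decoding is not efficient.

## 1 Introduction

A cloud service with deadlines must answer each request from whichever workers happen to finish in time. The data is placed long before the requests arrive, so the same stored content has to protect many different computations against slow workers.

Yang, Pedarsani and Avestimehr [1] formalized this problem for workers whose speeds follow unknown two-state Markov chains. Their Lagrange Estimate-and-Allocate (LEA) strategy learns the chains, assigns loads, and waits for a number of results given by the *recovery threshold* of its code. For $k$ data chunks, $N$ encoded chunks and polynomials of degree $D$, that threshold is

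$$
K_{\rm LCC}=\begin{cases}(k-1)D+1,& N\ge kD-1,\\ N-\lfloor N/k\rfloor+1,&\text{otherwise.}\end{cases}\tag{1}
$$

The choice of code rests on the theorem of Yu et al. [2] that (1) is optimal among linear encodings. For high degrees, it leaves only replication.

Our goal is to find out whether the degree is a real obstacle. The order of events in [1] makes this question meaningful for nonlinear encoders. An encoder that knew the request could store the answer. Here it knows only a class of requests, whose answers may be far too numerous to store. Returning the data itself is also ruled out when a record is much longer than a function value.

We keep the storage and result sizes of [1]. We work over a finite field, let each chunk be a batch of records, and allow a result to be any function of the stored content. Let $\sigma\ge1$ be the number of stored chunks per result, so that (1) corresponds to $\sigma=1$. Our contributions are as follows.

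- **A code for all functions (Theorem 3.2).** For sufficiently long batches, one encoding has threshold at most $\lceil(1+e^{1-\sigma})k\rceil$ for every function and every $N$. At $\sigma=1$ we obtain both $\lceil1.81k\rceil$ and $\lceil 2k-k^2/N\rceil$. The first is below the quadratic Lagrange threshold $2k-1$ for all $k\ge11$.
- **A converse for all codes (Theorems 4.2 and 5.1).** Suppose the requests include all quadratics and the records are sufficiently long. If $k\ge4\sigma^2$ and $N\ge8\sigma k$, every code has threshold at least $(1+e^{-\sigma}/(400\sigma^2))k$. If $1+\ln(k+1)\le\sigma<k(N-k+1)/N$, the optimal threshold is exactly $k+1$. In these regimes, quadratics are essentially as hard as arbitrary functions.
- **Timely throughput (Theorem 5.2 and Corollary 5.3).** In large homogeneous networks, and again for long batches, the dataset size that PEA serves reliably is within a factor two of the counting bound. LEA loses a factor $D$.

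The construction treats the possible requests as the users of a coded caching system. Stored parities mix values of many different functions. A request retrieves a small fraction of the records in full and uses them to cancel the unwanted terms. For the converse, we show that nearly minimal answers to quadratic requests force the workers to behave as if they held uncoded subsets of the records.

These results concern storage and communication. The batch length is exponential in the number of possible requests. The master evaluates many functions while decoding, and, as in [1], its time is not charged. We do not claim any saving in total computation.

### 1.1 Related Prior Work

Three lines of work bear on this paper.

**Coded Computing:** MDS codes attain threshold $k$ for linear functions [3], and Lagrange codes attain (1) [2]. Cross subspace alignment (CSA) codes [4] trade storage for download. In our notation, their threshold is $k+(D-1)(k/\sigma-1)$ when $\sigma$ divides $k$. Fewer workers suffice when the inputs are linearly dependent [5]. General functions have been treated through approximate recovery [6, 7]. Shutty and Wootters [8] and Ramkumar, Raviv and Tamo [9] study linear queries chosen after the data is encoded. We know of no earlier exact scheme with threshold $O(k)$ for all functions at one chunk of storage per result.

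**Coded Caching:** Maddah-Ali and Niesen [10] showed that the delivery load of a caching system can stay bounded as the number of users grows. We use this phenomenon through the placement delivery array of Yan, Cheng, Tang and Chen [11, Construction A]. That array is theirs. Coded MapReduce [12] applies similar sums to messages exchanged during a computation. In our code the sums are formed in advance and stored, and the side information is fetched at request time. Our erasure layer uses the determinant argument of Koetter and Médard [13].

**Converse Techniques:** We use the conditional copying method of Zhang and Yeung [14]. Point-line configurations appear in the study of information inequalities, for example in [15]. Our auxiliary bound for linear codes adapts a standard obstruction from multiplicative secret sharing [16].

## 2 System Model

### 2.1 Computation Model

Let $\mathbb F$ be a finite field. A *record* is an element of $\mathbb F^w$, and a *chunk* is a batch of $L$ records. The dataset $X$ has $k$ chunks, hence $B=kL$ records.

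A request is a function $f:\mathbb F^w\to\mathbb F$ from a known class $\mathcal F$, which may contain all functions. The master wants the vector $f(X)\in\mathbb F^B$ of its values on the records. Vector-valued requests can be served one coordinate at a time.

**Definition 2.1 (Code and Recovery Threshold).** Let $N\ge k$ and $\sigma\ge1$. An $(N,k,\sigma)$ code maps $X$ to *shares* $\tilde X_1,\dots,\tilde X_N$, each of at most $\sigma Lw$ symbols. For each $f\in\mathcal F$, share $v$ yields a *result* $\phi_{v,f}(\tilde X_v)\in\mathbb F^L$. All these maps are arbitrary. The recovery threshold is the least $K$ such that any $K$ results determine $f(X)$, for all $X$ and $f$.

Lagrange coding is the case in which $\sigma=1$, the encoder is linear, and $\phi_{v,f}=f$.

### 2.2 Network Model

We use the network of [1]. There are $n$ workers, each storing an arbitrary function of $X$ of the size of $r$ chunks. In round $m$, a request $f_m$ arrives with deadline $d$. The request sequence is arbitrary but does not depend on the workers' states. The master gives worker $i$ a load $\ell_{m,i}\le r$. The worker produces that many results from its storage and returns them together.

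Each worker is either good or bad, with speed $\mu_g$ or $\mu_b$. The states follow independent stationary Markov chains with unknown transition probabilities in $(0,1)$. The master learns the states after each round. Put $\ell_b=\lfloor\mu_bd\rfloor$ and $\ell_g=\min(\lfloor\mu_gd\rfloor,r)$, and assume $\ell_b<\ell_g$. A load is delivered on time if it is at most $\ell_b$, or if it is at most $\ell_g$ and the worker is good.

### 2.3 Problem Formulation

A strategy fixes the storage. It then chooses loads and result maps from the requests and the earlier states. A round succeeds if the results delivered on time determine $f_m(X)$ for every dataset.

**Definition 2.2 (Timely Computation Throughput).** The throughput of a strategy is the lower limit of the fraction of successful rounds.

**Problem Statement.** Determine the least threshold $K^*$ of an $(N,k,\sigma)$ code for $\mathcal F$, over all batch lengths $L$. Then use the codes to obtain high throughput without knowing the Markov chains.

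## 3 Parity Estimate-and-Allocate (PEA) Strategy

PEA combines a new encoding, the *function-parity code*, with the load allocation rule of [1].

### 3.1 Data Encoding in PEA

We begin with an example that has three possible requests and four records $x_{000},x_{011},x_{101},x_{110}$. Along with the records, store four symbols:

$$
\begin{aligned}
P_{100}&=f_1(x_{000})+f_2(x_{110})+f_3(x_{101}),\\
P_{010}&=f_1(x_{110})+f_2(x_{000})+f_3(x_{011}),\\
P_{001}&=f_1(x_{101})+f_2(x_{011})+f_3(x_{000}),\\
P_{111}&=f_1(x_{011})+f_2(x_{101})+f_3(x_{110}).
\end{aligned}
$$

To answer $f_1$, read the entries whose first index is zero. The records $x_{000}$ and $x_{011}$ give two of the desired values. They also cancel the unwanted terms in $P_{010}$ and $P_{001}$, which gives the other two.

The same pattern works for any number of functions. With indices modulo $w$, the table holds fewer than $2w$ symbols per record, and a request reads fewer than two symbols per record. Reading is a linear operation, so an ordinary erasure code can protect it. The general construction has four steps.

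**(1) Erasure layer.** Fix $K$ with $k\le K\le N$. A *placement* is a list $I_1,\dots,I_J$ of subsets of $[N]$, possibly empty, in which subsets of equal size occur equally often. Record $j$ of a block of $J$ records will be kept uncoded in the shares of $I_j$.

Let $p$ be the fraction of the sets that contain a given share. Let $\eta$ be the fraction that miss a given set of $K$ shares. By repeating the list, we may assume that every multiplicity is divisible by $K!$.

**Lemma 3.1.** Over a sufficiently large extension $\mathbb E$ of $\mathbb F$, there are matrices

$$\mathbf U_v\in\mathbb E^{(1-\eta)J/K\times J},\qquad \mathbf C_v\in\mathbb E^{\eta J/K\times J},\qquad v\in[N],$$

with two properties. Column $j$ of $\mathbf U_v$ is zero unless $v\in I_j$. For any $K$ shares, their matrices $\mathbf U_v,\mathbf C_v$ stack to an invertible matrix.

The proof is in Appendix A. If $\mathbb E$ has degree $u$, we regard $u$ records as one element of $\mathbb E^w$. Applying $f$ to these records separately gives a map $\mathbb E^w\to\mathbb E$, which we also call $f$. A *block* is a matrix $x\in\mathbb E^{J\times w}$, and $f(x)\in\mathbb E^J$ is computed row by row.

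**(2) Function parities.** Now let $K>k$. Put $Q=|\mathcal F|$, which we may assume is at least two, and

$$h=\left\lceil\frac{wk}{K-k}\right\rceil .$$

Call $a\in\mathbb Z_h^{\mathcal F}$ a *data index* if its coordinates sum to zero, and a *parity index* otherwise. Take $L=uJh^{Q-1}/k$, and divide the dataset into blocks $x_a$, one for each of the $h^{Q-1}$ data indices.

For a parity index $a$, let $a^f$ be the unique data index that differs from $a$ only in coordinate $f$. Define

$$P_a=\sum_{f\in\mathcal F}f(x_{a^f})\in\mathbb E^J.\tag{2}$$

**(3) Shares.** For each data index $a$, share $v$ contains $\mathbf C_vx_a$ and the rows $j$ of $x_a$ with $v\in I_j$. For each parity index $a$, it contains $\mathbf C_vP_a$.

**(4) Results.** On request $f$, share $v$ returns the following for each data index $a$.

- If $a_f=0$, it returns $\mathbf U_vx_a$ and $\mathbf C_vx_a$.
- If $a_f\ne0$, it returns $\mathbf U_vf(x_a)$ and $\mathbf C_vP_{\bar a}$, where $\bar a$ is the parity index obtained by setting $a_f$ to zero.

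The products with $\mathbf U_v$ involve only rows that the share holds uncoded.

**Theorem 3.2.** Let $\mathcal F$ be any class of functions $\mathbb F^w\to\mathbb F$, and let $k<K\le N$. For a suitable batch length, there is an $(N,k,\sigma)$ code with threshold at most $K$ under either of the conditions

$$
\text{(a)}\quad \frac{\sigma K}{k}\ge1+\ln\frac{K}{K-k},
\qquad\qquad
\text{(b)}\quad K\ge k+\frac k\sigma\Big(1-\frac kN\Big).
$$

Under (b), each result consists of stored symbols and at most $L$ evaluations of $f$ on stored records.

*Proof.* Suppose the master has $K$ results. By Lemma 3.1, it recovers every block $x_a$ with $a_f=0$, and hence $f(x_a)$.

Consider a data index with $a_f\neq0$. Then $\bar a^f=a$. For each $f'\ne f$, the index $\bar a^{f'}$ has a zero in coordinate $f$. The master therefore knows every term of $P_{\bar a}$ except $f(x_a)$. It subtracts the known terms from $\mathbf C_vP_{\bar a}$ and obtains $\mathbf C_vf(x_a)$. It also has $\mathbf U_vf(x_a)$, so Lemma 3.1 gives $f(x_a)$.

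We next count symbols of $\mathbb E$. A fraction $1/h$ of the data indices have $a_f=0$. Since $w/h\le (K-k)/k$, a result has length at most

$$h^{Q-1}\frac JK\Big(1+\frac wh\Big)\le\frac{Jh^{Q-1}}k=\frac Lu,$$

as required. A share has length

$$h^{Q-1}J\Big(pw+\frac{\eta w}K+\frac{(h-1)\eta}K\Big),$$

and a chunk has length $h^{Q-1}Jw/k$. Since $h-1<wk/(K-k)$, the storage constraint holds whenever

$$pk+\frac{\eta k}{K-k}\le\sigma.\tag{3}$$

For (a), use the placement in which each share belongs to $I_j$ independently with rational probability $p$. Then $\eta=(1-p)^K$. At

$$p_0=\frac1K\ln\frac K{K-k}\in(0,1)$$

we have $(1-p_0)^K<(K-k)/K$. The left side of (3) is then strictly below $\frac kK(1+\ln\frac K{K-k})$. A rational $p$ close to $p_0$ therefore satisfies (3).

For (b), use all singletons, so that $p=1/N$ and $\eta=1-K/N$. The left side of (3) equals $\frac{k(N-k)}{N(K-k)}$, which is at most $\sigma$. Here $\mathbf U_v$, restricted to its permitted columns, is square and invertible. Row operations turn it into the identity. A result then contains only stored symbols and at most $kL/N\le L$ function values. ∎

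Condition (a) is monotone in $K$. It holds at $K/k=1+y$ with $y=e^{1-\sigma}$, where it reads $\sigma y\ge\ln(1+y)$. It also holds at $\sigma=1$ and $K/k=1.81$. Since uncoded storage has threshold at most $N$, we obtain for every class $\mathcal F$

$$K^*\le\lceil(1+e^{1-\sigma})k\rceil,\qquad K^*\le\lceil1.81k\rceil.\tag{4}$$

### 3.2 Load Allocation in PEA

Assume $k<n\ell_g$. We use Theorem 3.2(b) with $N=n\ell_g$ and $\sigma=r/\ell_g$, and give each worker $\ell_g$ shares. The threshold is at most

$$K_0=\Big\lceil k+\frac{k(n\ell_g-k)}{nr}\Big\rceil\le 2k.\tag{5}$$

We choose version (b) because its results require no more function evaluations than those of LEA. Each round has three phases.

**(1) Assignment Phase:** The master estimates each worker's probability of being good from its previous state. It chooses loads that maximize the estimated probability of receiving at least $K_0$ results. By [1, Section 4.2], a maximizer gives load $\ell_g$ to some number of the workers most likely to be good, and load $\ell_b$ to the rest.

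**(2) Computation Phase:** Worker $i$ returns the results of $\ell_{m,i}$ of its shares. The master decodes once $K_0$ results have arrived.

**(3) Estimation Phase:** The master updates the empirical transition frequencies of every worker.

## 4 Lower Bound on the Recovery Threshold

### 4.1 Linear Codes

We first check that batching and general result maps do not by themselves explain the gain. The proof is in Appendix B.

**Proposition 4.1.** Let $\mathcal F$ contain all polynomials of degree at most $D$, and let $N$ and $w$ be sufficiently large in terms of $k,\sigma,D$. For every $L$, a code with linear encoders, arbitrary result maps and linear decoders needs at least $D(\lceil k/\sigma\rceil-1)+1$ results.

### 4.2 Arbitrary Codes

We now remove all restrictions on the code. Write $x_+=\max(x,0)$.

**Theorem 4.2.** There is $w_0=w_0(N,k,\sigma)$ with the following property. Let $w\ge w_0$, and let $\mathcal F$ contain all polynomials of degree at most two. Suppose an $(N,k,\sigma)$ code of any batch length has threshold $K$. Then $K\ge k$. Moreover, for every integer $1\le c\le K$ such that $G=\lceil K/c\rceil$ is at most $M=\lfloor N/c\rfloor$,

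$$3G\Big(\frac Kk-1\Big)\ \ge\ \Big(1-\frac{\sigma c}k\cdot\frac M{M-G+1}\Big)_+^{G}.\tag{6}$$

We set up a family of requests and prove two lemmas about it.

**The requests.** Put $u=s=\lfloor w^{1/3}\rfloor$ and $t=\lfloor w/u\rfloor-2s$. In this subsection, $\mathbb E$ is the extension of $\mathbb F$ of degree $u$. Read the first $u(t+2s)$ symbols of each record as $t+2s$ elements of $\mathbb E$. For a uniformly random dataset, this gives independent uniform columns

$$x_1,\dots,x_t,\ a_1,y_1,\dots,a_s,y_s\in\mathbb E^B.$$

We measure entropy in units of $B\log|\mathbb E|$. Each column then has entropy one, and a random subset of $[B]$ has entropy at most $\theta=1/u$. Define

$$C_i=(a_i,y_i),\qquad C=(C_1,\dots,C_s),\qquad z_{ij}=y_i+a_ix_j,$$

with multiplication taken record by record. The column $z_{ij}$ is uniform, and it is the answer to $u$ quadratic requests over $\mathbb F$.

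The results of any $K$ shares for these $u$ requests have entropy at most $K/k$ and determine $z_{ij}$. Thus $\epsilon=K/k-1\ge0$, and those results have conditional entropy at most $\epsilon$ given $z_{ij}$.

Fix a group of $c\le K$ shares. Let $Y$ be its content and $Z_{ij}$ its results for $z_{ij}$. Then

$$H(Z_{ij}\mid z_{ij})\le\epsilon,\qquad H(Y)\le\beta t,\qquad\text{where }\beta=\frac{\sigma c}k\cdot\frac w{ut}.\tag{7}$$

Put $W_{ij}=(C_{i'},Z_{i'j})_{i'<i}$ and

$$\alpha_j=I(x_j;Y,C),\qquad\delta_{ij}=I(x_j;C_i,Z_{ij}\mid W_{ij}),\qquad\gamma_{ij}=I(C_i;W_{ij}).$$

**Lemma 4.3.** Averaged over $(i,j)\in[s]\times[t]$, the quantities $\alpha_j$, $\delta_{ij}$ and $\gamma_{ij}$ are at most $\beta$, $\beta/s$ and $\epsilon$, respectively.

*Proof.* Independence of the columns gives

$$\sum_j\alpha_j\le I(x_1,\dots,x_t;Y\mid C)\le\beta t.$$

The results are functions of $Y$, so the chain rule gives $\sum_i\delta_{ij}\le\alpha_j$. Finally, $(C_i,x_j)$ determines $z_{ij}$. By (7),

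$$
2s=H(C\mid x_j)\le\sum_i\big[H(C_i\mid W_{ij},x_j)+H(Z_{ij}\mid C_i,W_{ij},x_j)\big]\le\sum_i(2-\gamma_{ij}+\epsilon).
$$

Hence $\sum_i\gamma_{ij}\le s\epsilon$. ∎

The next lemma finds a large set of records on which the group's results barely depend. We fix $(i,j)$ and drop these subscripts, except on $C_i$.

**Lemma 4.4.** There is a random set $T\subseteq[B]$, jointly distributed with $X$, such that

$$\frac{\mathrm E|T|}B\ge1-\alpha-\theta,\qquad H(Z\mid T,z_{\bar T})\le2\epsilon+\gamma+2\delta+\theta,$$

where $z_{\bar T}$ is the restriction of $z$ to the complement of $T$.

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $U=(W,C_i,Z)$. Then $X'$ is uniform and has the same value of $U$. Denote its columns by $x'$ and $z'=y+ax'$. Put

$$T=\{l\in[B]:x(l)\ne x'(l)\},\qquad\tau=\mathrm E|T|/B.$$

Since $U$ is a function of $(Y,C)$,

$$1-\alpha\le H(x\mid U)=H(x'\mid U,x)\le H(x'\mid x)\le\theta+\tau.$$

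This is the first claim.

For the second, conditional independence gives

$$
\begin{aligned}
H(C_i\mid x,x')&\ge H(C_i\mid W)+H(x,x'\mid C_i,W)-H(x,x'\mid W)\\
&\ge2-\gamma+2H(x\mid U)-2H(x\mid W)\\
&=2-\gamma-2\delta.
\end{aligned}
$$

On $T$ we have $a=(z-z')/(x-x')$, and everywhere $y=z-ax$. Given $(x,x')$, the pair $C_i$ is therefore determined by $z$, $z'$ and $a_{\bar T}$. The last of these has conditional entropy at most $1-\tau$. It follows that

$$H(z,z')\ge1+\tau-\gamma-2\delta.\tag{8}$$

Let $V=(T,z_{\bar T})$, which also equals $(T,z'_{\bar T})$. We have $H(V)\le\theta+1-\tau$, and both $H(z\mid V)$ and $H(z'\mid V)$ are at most $\tau$. By (8),

$$I(z;z'\mid V)\le2\tau-H(z,z')+H(V)\le\gamma+2\delta+\theta.$$

The pairs $(z,Z)$ and $(z',Z)$ have the same law. Using (7), we conclude that

$$
\begin{aligned}
H(Z\mid V)&\le H(Z\mid z,V)+I(Z,z';z\mid V)\\
&\le H(Z\mid z)+H(Z\mid z')+I(z;z'\mid V)\\
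&\le2\epsilon+\gamma+2\delta+\theta.
\end{aligned}
$$

∎

*Proof of Theorem 4.2.* Form $M$ disjoint groups of $c$ shares. For fixed $(i,j)$, Lemma 4.4 gives a set $T_\nu$ for each group $\nu$. Sample these sets conditionally independently given $X$, and put $V_\nu=(T_\nu,z_{\bar T_\nu})$.

Any collection $\Gamma$ of $G$ groups contains at least $K$ shares, so its results determine $z$. Hence

$$1=H(z)\le H\big((V_\nu)_{\nu\in\Gamma}\big)+\sum_{\nu\in\Gamma}H(Z_\nu\mid V_\nu).$$

The variables $V_\nu$ are determined by the sets $T_\nu$ and the entries of $z$ outside their intersection. The first term on the right is thus at most $G\theta+1-\mathrm E|\bigcap_{\nu\in\Gamma}T_\nu|/B$. Choose $(i,j)$ and $\Gamma$ uniformly at random. Lemmas 4.3 and 4.4 give

$$\frac1B\,\mathrm E\Big|\bigcap_{\nu\in\Gamma}T_\nu\Big|\le G\Big(3\epsilon+\frac{2\beta}s+2\theta\Big).\tag{9}$$

Suppose a record lies outside exactly $b$ of the $M$ sets. The fraction of collections $\Gamma$ whose intersection contains it is

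$$\binom{M-b}G\Big/\binom MG\ \ge\ \Big(1-\frac b{M-G+1}\Big)_+^G.$$

The right side is convex and nonincreasing in $b$. By the two lemmas, the mean of $b$ is at most $M(\beta+\theta)$. Jensen's inequality and (9) yield

$$\Big(1-\frac{M(\beta+\theta)}{M-G+1}\Big)_+^G\le G\Big(3\epsilon+\frac{2\beta}s+2\theta\Big).\tag{10}$$

As $w\to\infty$, we have $\beta\to\sigma c/k$, $\theta\to0$ and $s\to\infty$, independently of $L$. A pair $(K,c)$ that violates (6) therefore violates (10) for all large $w$. There are finitely many pairs, so one $w_0$ suffices. ∎

## 5 Near-Optimality of PEA

We first compare the function-parity code with the converse.

**Theorem 5.1.** Let $\mathcal F$ be any class containing all polynomials of degree at most two, and let $w\ge w_0(N,k,\sigma)$.

1. $K^*=k$ if and only if $\sigma\ge k(N-k+1)/N$.
2. $K^*=k+1$ if $1+\ln(k+1)\le\sigma<k(N-k+1)/N$.
3. If $k\ge4\sigma^2$ and $N\ge8\sigma k$, then
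$$\frac{e^{-\sigma}}{400\sigma^2}\,k\ \le\ K^*-k\ \le\ \lceil e^{1-\sigma}k\rceil.$$

*Proof.* For necessity in part 1, take $K=k$ and $c=1$ in (6). For sufficiency, apply Lemma 3.1 with $K=k$ to the placement of all subsets of size $N-k+1$. Here $\eta=0$, so the results $\mathbf U_vf(x)$ alone suffice, and each share holds $k(N-k+1)/N$ chunks.

The hypothesis of part 2 implies $N>k$. Theorem 3.2(a) with $K=k+1$ gives the upper bound, and part 1 gives the lower bound.

The upper bound in part 3 is (4). The lower bound follows from (6) with $c=\lfloor k/(4\sigma^2)\rfloor$, as calculated in Appendix C. ∎

We now return to the network. Let $\pi$ be the stationary law of the vector of states. For an integer $K$, define

$$\Theta(K)=\sum_{\mathbf s}\pi(\mathbf s)\max_{\vec\ell}\ \mathbb P\big(\text{at least $K$ results arrive under }\vec\ell\ \big|\ \text{previous states }\mathbf s\big).$$

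LEA waits for $K_{\rm LCC}$ results, with $N=nr$ in (1), and its throughput is $\Theta(K_{\rm LCC})$.

**Theorem 5.2.** Let $k<n\ell_g$, and let $L$ be the batch length of Section 3. For every request sequence in $\mathcal F$, PEA has throughput at least $\Theta(K_0)$ almost surely. If all requests are surjective, then every strategy, at every batch length, has throughput at most $\Theta(k)$ almost surely.

*Proof.* The empirical transition frequencies converge almost surely. There are finitely many state vectors and load vectors, and each arrival probability is continuous in the transition probabilities. Hence the conditional probability that PEA receives $K_0$ results differs from the maximum in the definition of $\Theta(K_0)$ by a quantity that tends to zero.

The indicators of these events, minus their conditional probabilities, are bounded martingale differences. Their averages tend to zero almost surely. The ergodic theorem for the state vector now gives the first claim.

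For surjective $f$, the vector $f(X)$ takes $|\mathbb F|^{kL}$ values, so a successful round needs at least $k$ results. The same martingale and ergodic arguments give the second claim. ∎

For identical workers, with stationary probabilities $\pi_g$ and $\pi_b$, put

$$\bar\ell=\pi_g\max(\ell_b,p_{g\to g}\ell_g)+\pi_b\max(\ell_b,p_{b\to g}\ell_g).$$

This is the counting bound on the number of chunks per worker.

**Corollary 5.3.** Let the workers be identical, with fixed parameters, and let $n\to\infty$ with $k/n\to\kappa>0$.

1. With the batch lengths of Section 3, the throughput of PEA tends to one if $\kappa<\bar\ell$ and $\kappa+\kappa(\ell_g-\kappa)/r<\bar\ell$. This includes every $\kappa\le\bar\ell/(1+\ell_g/r)$, and hence every $\kappa\le\bar\ell/2$.
2. For surjective requests, the throughput of every strategy tends to zero if $\kappa>\bar\ell$.
3. The throughput of LEA for degree $D$ tends to zero if $\kappa>\bar\ell/D$.

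*Proof.* Given the previous states and the loads, the number of arrivals is a sum of $n$ independent variables in $[0,\ell_g]$. With probability tending to one, its largest possible conditional mean is $(\bar\ell+o(1))n$. By Chebyshev's inequality, $\Theta(K)$ tends to one if $\lim K/n<\bar\ell$, and to zero if $\lim K/n>\bar\ell$.

Apply this to $K_0$, $k$ and $K_{\rm LCC}$. In the two cases of (1), $K_{\rm LCC}/n$ tends to $\kappa D$ and to $r>\bar\ell$, respectively. ∎

## 6 Numerical Analysis

We evaluate the formulas at $k=50$ and $N=150$, the sizes simulated in [1]. The entries below are recovery thresholds, and the last row assumes long batches.

| Requests and code | $\sigma=1$ | $\sigma=5$ |
|---|---|---|
| Degree 2, codes of [2] and [4] | 99 | 59 |
| Degree 3, codes of [2] and [4] | 148 | 68 |
| Degree 8, codes of [2] and [4] | 148 | 113 |
| All functions, function-parity code | 84 | 51 |

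By Theorem 5.1, the value 51 is optimal for long records.

Next take the parameters of Scenario 4 in [1]: $r=\ell_g=10$, $\ell_b=3$, $p_{g\to g}=0.9$ and $p_{b\to g}=0.4$. Then $\bar\ell=8$. In a large network, PEA serves about $5.53$ chunks per worker for all functions. LEA serves $4$ for quadratics and $2$ for quartics. Assigning only the safe load serves $3$.

## 7 Conclusion

For long batches over a finite field, the recovery threshold need not grow with the degree. One nonlinear encoding serves all functions. For long records and large systems, its excess over $k$ decays exponentially in the storage, and quadratic requests already force the same exponent.

Two questions remain open. The first is the exact constant at $\sigma=1$. For long records and large $k$ and $N/k$, inequality (6) with $G=2$ and the bound (4) place $K^*/k$ between $1.03$ and $1.81+o(1)$. The second is whether a degree-independent threshold is possible with short batches and efficient decoding.

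## References

[1] C.-S. Yang, R. Pedarsani, A. S. Avestimehr. Timely-throughput optimal coded computing over cloud networks. arXiv:1904.05522, 2019.

[2] Q. Yu, S. Li, N. Raviv, S. M. Mousavi Kalan, M. Soltanolkotabi, A. S. Avestimehr. Lagrange coded computing: Optimal design for resiliency, security and privacy. *AISTATS*, 2019.

[3] K. Lee, M. Lam, R. Pedarsani, D. Papailiopoulos, K. Ramchandran. Speeding up distributed machine learning using codes. *IEEE Trans. Inf. Theory*, 2018.

[4] Z. Jia, S. A. Jafar. Cross subspace alignment codes for coded distributed batch computation. arXiv:1909.13873.

[5] M. Rudow, K. V. Rashmi, V. Guruswami. A locality-based approach for coded computation. arXiv:2002.02440.

[6] T. Jahani-Nezhad, M. A. Maddah-Ali. Berrut approximated coded computing: Straggler resistance beyond polynomial computing. arXiv:2009.08327.

[7] P. Moradi, B. Tahmasebi, M. A. Maddah-Ali. Learning-theoretic foundation for general coded computing: The straggler setting. arXiv:2608.28910.

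[8] N. Shutty, M. Wootters. Low-bandwidth recovery of linear functions of Reed-Solomon-encoded data. arXiv:2107.11847.

[9] V. Ramkumar, N. Raviv, I. Tamo. Access-redundancy tradeoffs in quantized linear computations. arXiv:2305.06101.

[10] M. A. Maddah-Ali, U. Niesen. Fundamental limits of caching. *IEEE Trans. Inf. Theory*, 2014.

[11] Q. Yan, M. Cheng, X. Tang, Q. Chen. On the placement delivery array design in centralized coded caching scheme. arXiv:1510.05064.

[12] S. Li, M. A. Maddah-Ali, Q. Yu, A. S. Avestimehr. A fundamental tradeoff between computation and communication in distributed computing. *IEEE Trans. Inf. Theory*, 2018.

[13] R. Koetter, M. Médard. An algebraic approach to network coding. *IEEE/ACM Trans. Networking*, 2003.

[14] Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory*, 1998.

[15] T. Kaced, A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Trans. Inf. Theory*, 2013.

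[16] O. Barkol, Y. Ishai, E. Weinreb. On d-multiplicative secret sharing. *J. Cryptology*, 2010.

## Appendix

### A Proof of Lemma 3.1

Treat the permitted entries of all matrices as indeterminates, and fix a set $S$ of $K$ shares. Assign the $\eta J$ columns with $I_j\cap S=\emptyset$ bijectively to the rows of the matrices $\mathbf C_v$, $v\in S$.

For each nonempty $A\subseteq S$, divide the columns with $I_j\cap S=A$ equally among the members of $A$. The divisibility assumption makes this possible. By symmetry, each $v\in S$ receives $(1-\eta)J/K$ columns. Assign them bijectively to the rows of $\mathbf U_v$.

Setting the assigned entries to one and all others to zero gives a permutation matrix. The determinant associated with $S$ is thus a nonzero polynomial. The product of these polynomials over all $S$ is nonzero, so it takes a nonzero value over every sufficiently large extension of $\mathbb F$. ∎

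### B Proof of Proposition 4.1

Put $c=\lceil k/\sigma\rceil-1$ and $\rho=1-\sigma c/k>0$. We may assume $c\ge1$. Let $w\ge2D/\rho$ and $N\ge c\lceil2D/\rho\rceil$, and form $\lceil2D/\rho\rceil$ disjoint groups of $c$ shares.

The kernel of each group's encoder has dimension at least $\rho Bw$. Its dimension is at most the sum of the dimensions of its projections onto the records. These projections therefore have dimension at least $D$ on at least $\rho B/2$ records. By averaging, some record $l$ has this property for $D$ groups.

Choose datasets $X^{(1)},\dots,X^{(D)}$ in the respective kernels whose $l$-th records are linearly independent. Let $\lambda_1,\dots,\lambda_D$ be linear forms dual to these records, and put $f=\lambda_1\cdots\lambda_D$.

Consider the datasets $\sum_{i\in A}X^{(i)}$ for $A\subseteq[D]$. A result from group $i$ does not depend on whether $i\in A$, so its sum with signs $(-1)^{D-|A|}$ vanishes. The same signed sum of the values of $f$ at record $l$ equals one. No linear decoder can recover that value from these $Dc$ results. ∎

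### C Proof of the Lower Bound in Theorem 5.1(3)

Let $K=K^*$ and $\epsilon=K/k-1$. We may assume $\epsilon<e^{-\sigma}$, so that $K<1.37k$ and $\sigma\epsilon<0.37$. Take $c=\lfloor k/(4\sigma^2)\rfloor\ge k/(8\sigma^2)$ and $\beta_0=\sigma c/k\le1/(4\sigma)$. Then

$$G\le12\sigma^2,\qquad\frac{G-1}M\le\frac K{N-c}\le\frac1{4\sigma},\qquad G\beta_0\le\frac{\sigma(K+c)}k\le\sigma+0.62.$$

In particular, $G\le M$. For $\xi=\beta_0M/(M-G+1)$, we have $\xi<1$ and

$$\frac\xi{1-\xi}\le\frac{\beta_0}{1-1/(2\sigma)}\le\beta_0\Big(1+\frac1\sigma\Big).$$

Consequently,

$$(1-\xi)^G\ge\exp\Big(-\frac{G\xi}{1-\xi}\Big)\ge e^{-\sigma-2.24}\ge\frac{e^{-\sigma}}{10}.$$

Inequality (6) gives $\epsilon\ge e^{-\sigma}/(360\sigma^2)$, which implies the claim. ∎
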